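# Earth Mover's Distance, Commute Times, and Nearly Equivalent Rates of Estimation for Compact Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $O((\log\log n)^4)$, the minimax error of estimating a probability measure in Earth Mover's Distance from $n$ samples, on every compact metric space. The error is governed by the commute costs of reversible random walks on the space, and also by the trace norms of its Lipschitz images in Hilbert space. For the cost $d^\alpha$ with $0<\alpha<1$, we treat each measure individually: one partition tree gives the expected error of its empirical measure for all $n$, up to constants depending only on $\alpha$.

**Keywords:** *earth mover's distance, partition trees, optimal matching, effective resistance, minimax estimation*

# 1 Introduction

The distributions compared in data analysis are usually known only through samples. To interpret the Earth Mover's Distance (EMD) between two of them, we need to know how much of it sampling alone can produce.

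Coifman and Leeb [1] showed that on a balanced partition tree, EMD is equivalent to a weighted sum of mass differences over the folders. They built a near-optimal transport from the tree, and reached other geometries by averaging over trees. Such formulas cannot be accurate for all pairs of measures on all spaces: on a planar grid, every embedding of EMD in $L^1$ has logarithmic distortion [2]. We ask what can be done for the pairs that arise from sampling.

For a general space, the known upper bounds on the sampling error sum over the levels of a tree, while the known lower bounds use one scale [3, 4, 5, 6]. These can differ by a factor $\log n$, and covering numbers cannot close the gap. The square has error $\sqrt{\log n/n}$, by the theorem of Ajtai, Komlós and Tusnády [7], but a tree with comparable covering numbers has error $\log n/\sqrt n$.

We identify the geometric quantity responsible. On a finite set $Y$, run a reversible random walk and charge each step its squared length. Let $2C(Y)^2$ be the largest expected charge for a round trip between two points, minimized over the walk. We prove that on every compact metric space $\Omega$ the minimax error equals

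$$\inf_{Y\subset\Omega\text{ finite}}\left\{\max_{x\in\Omega}d(x,Y)+\frac{C(Y)}{\sqrt n}\right\}$$

up to a factor $O((\log\log n)^4)$, with absolute constants. No doubling, smoothness or balance condition is assumed.

The upper bound is a discrete form of the Hilbert space method of optimal matching [8, 9, 10]. The new assertion is its converse: with the best choice of Laplacian, that method gives nearly the right minimax rate on every space. Sections 3–5 prove this by comparing three rates. Section 7 attains the bound by averaging over trees, provided that the *transports* are averaged before their cost is computed. Section 9 deduces a lower bound of Ajtai–Komlós–Tusnády type for every compact space.

For the cost $d^\alpha$ with $\alpha<1$, a single tree suffices. Section 6 gives a fourth rate, which describes the expected empirical error of each individual measure up to constants depending only on $\alpha$.

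# 2 Definitions, Notation, and Basic Facts

## 2.1 Notation for Metric Spaces and Transport

Throughout, $(\Omega,d)$ is a compact metric space with at least two points, and $n\ge16$. Balls are closed. A set is *$r$-separated* if distinct points are at distance at least $r$. We write $\operatorname{rad}(Y)=\max_{x\in\Omega}d(x,Y)$.

For a signed measure $\nu$ of total mass zero, put

$$\|\nu\|=\sup\left\{\int f\,d\nu: f\text{ is 1-Lipschitz}\right\}.$$

By the Kantorovich–Rubinstein theorem, $\|\mu-\mu'\|$ is the EMD between $\mu$ and $\mu'$. Real Lipschitz functions extend from subsets with the same constant, so this norm may be computed on any set supporting $\nu$.

We write $\mu_n$ for the empirical measure of $n$ independent samples from $\mu$. The letters $\varepsilon_i$ and $g_i$ denote independent random signs and standard Gaussians. Constants in $\lesssim$ and $\asymp$ are absolute, except in Section 6.

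## 2.2 General Facts about Networks

A *network* on a finite set $Y\subset\Omega$ assigns a conductance $w_e>0$ to each unordered pair $e=\{x,y\}$. Write $d_e=d(x,y)$ and

$$\operatorname{cost}(w)=\sum_e w_ed_e^2,\qquad \mathcal E_w(f)=\sum_{e=\{x,y\}}w_e(f(x)-f(y))^2.$$

The effective resistance is given by either of the formulas [11, Chapter 2]

$$\operatorname{Res}_w(x,y)=\sup_f\{2(f(x)-f(y))-\mathcal E_w(f)\}=\min_J\sum_e J_e^2/w_e,$$

where $J$ ranges over unit flows from $x$ to $y$. The minimizer is the *unit current*. Resistance is convex in $w$, and its square root is a metric. Define

$$C(Y)^2=\inf_w\ \operatorname{cost}(w)\max_{x,y\in Y}\operatorname{Res}_w(x,y),$$

with $C(Y)=0$ if $Y$ is a point. For the walk defined by $w$, the expected sum of squared step lengths on a trip from $x$ to $y$ and back is $2\operatorname{cost}(w)\operatorname{Res}_w(x,y)$ [12]. This gives the description of $C(Y)$ in the introduction.

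## 2.3 General Facts about Random Sums and Extensions

We use four standard facts.

- *Contraction* [13]. In a normed space, $\mathbb E\|\sum\varepsilon_ia_iv_i\|$ is nondecreasing in each $|a_i|$.
- *Gaussian comparison* [13]. The expectation of a seminorm of a centered Gaussian vector is nondecreasing in the covariance.
- *Kirszbraun's theorem* [14]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- *Spherical caps* [15]. If $\theta$ is uniform on the unit sphere of $\mathbb R^k$ and $|u|=1$, then $\mathbb P(\langle\theta,u\rangle>\eta)\le e^{-k\eta^2/2}$.

**Lemma 1.** *Let $T$ be a sum of $n$ independent copies of a mean zero variable with values in $[-1,1]$ and variance $v$. Then $\mathbb E|T|\ge\frac12\min(nv,\sqrt{nv})$.*

*Proof.* We have $\mathbb ET^2=nv$ and $\mathbb ET^4\le nv+3(nv)^2$. Hölder's inequality gives $(\mathbb ET^2)^3\le(\mathbb E|T|)^2\,\mathbb ET^4$. □

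# 3 First Rate: The Minimax Error

Define

$$R_1=\inf_{\hat\mu}\ \sup_\mu\ \mathbb E\|\hat\mu-\mu\|,$$

where $\mu$ ranges over probability measures on $\Omega$, and $\hat\mu$ over estimators of $\mu$ from $n$ independent samples. For a probability measure $\mu$ on a finite set $Y$ with base point $o\in Y$, put

$$G(\mu)=\mathbb E\Big\|\sum_{y\in Y}g_y\sqrt{\mu(y)}\,(\delta_y-\delta_o)\Big\|.$$

A symmetrization argument reduces lower bounds for $R_1$ to lower bounds for $G$.

**Lemma 2.** *If $Y\subset\Omega$ has at most $2n$ points, then $G(\mu)\lesssim\sqrt n\,R_1$.*

*Proof.* It suffices to prove

$$\mathbb E\Big\|\sum_y\varepsilon_ya_y(\delta_y-\delta_o)\Big\|\lesssim\sqrt n\,R_1\Big(\sum_y a_y^2\Big)^{1/2},\tag{1}$$

since we may then take $a_y=|g_y|\sqrt{\mu(y)}$ and average. Assume $\sum a_y^2=1$. Let $p$ be the mixture of $\delta_o$, the measure $(a_y^2)$ and the uniform measure on $Y$, with weights $\frac12,\frac14,\frac14$.

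Take as the unknown measure the empirical measure of $2n$ independent points drawn from $p$. A sample of size $n$ from it leaves at least $n$ of the $2n$ indices unused. Redrawing the points at $n$ unused indices changes neither the data nor their joint law with the unknown measure. By the triangle inequality and symmetry,

$$4nR_1\ge\mathbb E\Big\|\sum_{i=1}^n\varepsilon_i(\delta_{X_i}-\delta_{X_i'})\Big\|,$$

where the $X_i,X_i'$ are independent with law $p$.

By contraction, we may keep only the terms with $X_i'=o$. This leaves $\sum_{y\ne o}T_y(\delta_y-\delta_o)$, where $T_y=\sum_i\varepsilon_i\mathbf 1(X_i=y,X_i'=o)$. Since $np(y)p(o)\ge\max(na_y^2/8,1/16)$, Lemma 1 gives $\mathbb E|T_y|\gtrsim\sqrt n|a_y|$. The law of $(T_y)$ is invariant under changes of sign of its coordinates. Jensen's inequality and contraction now give (1). □

# 4 Second Rate: Trace Norms of Images in Hilbert Space

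For finite $Y\subset\Omega$, define

$$S(Y)=\sup\ \operatorname{tr}\Big[\Big(\int\Phi\otimes\Phi\,d\mu\Big)^{1/2}\Big].$$

The supremum is over base points $o\in Y$, probability measures $\mu$ on $Y$, and 1-Lipschitz maps $\Phi$ from $Y$ to a Euclidean space with $\Phi(o)=0$. Our second rate is

$$R_2=n^{-1/2}\sup\{S(Y):\#Y\le2n\}.$$

The main step of the paper converts a vector-valued Lipschitz map into real-valued test functions, with little loss.

**Theorem 1.** *There is an absolute constant $\Lambda_0$ with the following property. Let $Y,o,\mu,\Phi$ be as above, with trace $S>0$, and let $\Lambda\ge\max(\Lambda_0,1+\log_2\#Y)$. Suppose that, for every $r>0$, each $r$-separated subset of $Y$ with at least two points has at most $(\Lambda S/r)^2$ points. Then*

$$G(\mu)\gtrsim\frac{S}{\log^4\Lambda}.$$

The proof needs two lemmas. We rescale so that $S=1$, and increase $\Lambda_0$ whenever necessary. By taking a maximal $r/2$-separated set, we see that

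$$Y\text{ splits into at most }1+4\Lambda^2/r^2\text{ cells of diameter at most }r.\tag{2}$$

## 4.1 From Coordinates to Folders

We first replace the coordinates of $\Phi$ by functions supported on folders. We use the radial projection and spreading estimate of Lee, Oveis Gharan and Trevisan [16], and region growing as in [17].

**Lemma 3.** *There are a set $Y'\subset Y$ containing $o$ and a set of at most $\Lambda$ integers $j\ge0$, called levels, with the following data. Each level has a family $\mathcal Z_j$ of disjoint subsets of $Y'\setminus\{o\}$, called folders, and numbers $b_j,\sigma_j>0$. Each folder $z$ carries a function $\varphi_z\ge0$ on $Y'$ vanishing off $z$. With $D_j=2^j$ and $\|\cdot\|_2$ the norm of $L^2(Y',\mu)$:*

*(a) $\sum_z(\varphi_z(x)-\varphi_z(y))^2\le2d(x,y)^2$, the sum being over all levels.*

*(b) Each $z\in\mathcal Z_j$ is at distance at least $\Lambda\sigma_j$ from $Y'\setminus z$, and is a union of at most $\Lambda^{10}$ sets of diameter at most $\sigma_j$.*

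*(c) If $j<j'$, then $\sigma_{j'}\le\sigma_j/2$, and $\varphi_z\le\sigma_j$ for $z\in\mathcal Z_{j'}$.*

*(d) The levels before $j$ have at most $D_j/512$ folders in total. Also $\sigma_j\le b_j\sqrt{D_j}/\Lambda$, and*

$$\max_{z\in\mathcal Z_j}\|\varphi_z\|_2\le b_j,\qquad \frac{b_j^2D_j}{256}\le\sum_{z\in\mathcal Z_j}\|\varphi_z\|_2^2\le b_j^2D_j.$$

*(e) $\sum_jb_jD_j\gtrsim\log^{-2}\Lambda$.*

*Proof.* **Spectral blocks.** Choose coordinates that diagonalize $\int\Phi\otimes\Phi\,d\mu$, with eigenvalues $s_1^2\ge s_2^2\ge\cdots$, padded with zeros. Put $t_j=s_{2^{j+1}-1}$ and $a_j=D_jt_j$. Since $\sum s_i=1$, we have $a_j\le1$ and $\sum a_j\ge1/3$. At most $\Lambda$ of the $a_j$ are nonzero.

Discard the levels with $a_j<1/(6\Lambda)$. Of the rest, keep one residue class modulo $q=\lceil14\log_2\Lambda\rceil$ for which $\sum a_j\ge1/(6q)$.

Let $\Phi_j$ consist of the coordinates $2^j\le i<2^{j+1}$ of $\Phi$, multiplied by $t_j/s_i\le1$. Then

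$$\int\Phi_j\otimes\Phi_j\,d\mu=t_j^2\,\mathrm{Id},\qquad\sum_j|\Phi_j(x)-\Phi_j(y)|^2\le d(x,y)^2.\tag{3}$$

Set $\rho_j^2=D_jt_j^2=a_j^2/D_j$, so that $\rho_j^{-2}\le36\Lambda^2D_j$. Consider the probability measure $\nu_j=\rho_j^{-2}|\Phi_j|^2\mu$. Angles between points will mean angles between their images under $\Phi_j$. By (3),

$$\text{the points within angle }\pi/4\text{ of any direction have }\nu_j\text{-mass at most }2/D_j.\tag{4}$$

**Separated pieces.** Put $r=\Lambda^3\rho_j/2$. A maximal $r$-separated subset of $\{|\Phi_j|>2r\}$ stays separated when $o$ is added. It therefore has at most $\Lambda^2/r^2\le144D_j/\Lambda^2$ points. The $r$-ball about each lies within angle $\pi/6$ of it, so (4) gives $\nu_j\{|\Phi_j|>2r\}\le288/\Lambda^2$. Also $\nu_j\{|\Phi_j|<\rho_j/4\}\le1/16$. Hence

$$T=\{\rho_j/4\le|\Phi_j|\le\Lambda^3\rho_j\}$$

has $\nu_j$-mass at least $3/4$. By (2), it splits into at most $\Lambda^5D_j$ cells of diameter at most $\rho_j/100$. Each has angular diameter less than $1/20$.

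Let $\beta=1/(100\log_2\Lambda)$. While the remaining part of $T$ has mass at least $1/4$, choose a remaining point in a cell of remaining mass at least $1/(4\Lambda^5D_j)$. Grow an angular ball about it, starting from radius $1/20$, in steps of $4\beta$. Stop when the next step would at most double the remaining mass enclosed. By (4), this takes at most $\log_2(8\Lambda^5)+1$ steps, and all radii stay below $1/2$. Declare the remaining points in the ball to be a *piece*, and remove all points in the next larger ball.

The resulting pieces $T_z$ have total mass at least $1/4$, and are more than $4\beta$ apart in angle. Define

$$u_z(x)=\max_{y\in T_z}\big(\beta|\Phi_j(y)|-|\Phi_j(x)-\Phi_j(y)|\big)_+.$$

This is a 1-Lipschitz function of $\Phi_j(x)$. It is at most $\beta\min(|\Phi_j(x)|,\Lambda^3\rho_j)$, and equals $\beta|\Phi_j|$ on $T_z$. Its support lies within angle $2\beta$ of $T_z$, so the supports on one level are disjoint. By (4), its $L^2(\mu)$ norm is at most

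$$b_j=\sqrt2\,\beta t_j.$$

**Gaps.** Put $\sigma_j=\beta\rho_j/(32\Lambda^2)$, and choose $h_j$ uniformly in $[\beta\rho_j/16,\beta\rho_j/8]$. Delete every $x$ such that

$$h_j-\Lambda\sigma_j<u_z(x)\le h_j$$

for some level $j$ and some piece on that level. Let $Y'$ be the set of surviving points. Each level deletes a given point with probability at most $1/(2\Lambda)$. Thus each point survives with probability at least $1/2$, and $o$ always survives.

Let $e_j$ be the $\nu_j$-mass of the surviving part of the pieces on level $j$. Fix thresholds for which $\sum a_je_j\ge\frac18\sum a_j$. Keep only the levels with $e_j\ge1/16$. They carry at least $1/16$ of $\sum a_j$. Since $b_jD_j=\sqrt2\beta a_j$, this proves (e).

On $Y'$, set $\varphi_z=(u_z-h_j)_+$, and let the folder $z$ be $\{\varphi_z>0\}$, omitting empty folders. Property (a) follows from (3) and disjointness. The deletion gives the separation in (b). On $T_z\cap Y'$ we have $\varphi_z\ge u_z/2$, so

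$$\frac{b_j^2D_j}{128}\le\frac{\beta^2\rho_j^2e_j}{4}\le\sum_z\|\varphi_z\|_2^2\le\beta^2\rho_j^2\le b_j^2D_j.$$

**Small covers.** By (2), $Y'$ splits into at most $\Lambda^9D_j$ cells of diameter at most $\sigma_j$. By separation, each level $j$ folder is a union of cells. At most $D_j/\Lambda$ folders contain more than $\Lambda^{10}$ cells. Discarding them completes (b), and reduces the last sum by at most $b_j^2D_j/256$.

The earlier levels have at most $2\Lambda^92^{j-q}\le D_j/512$ folders. The bound on $\sigma_j$ is immediate, so (d) holds. Finally, $\rho_{j'}\le6\Lambda^{-6}\rho_j$ for levels $j<j'$, which gives (c). □

## 4.2 Adding the Levels

We would like to add the functions $\varphi_z$ with random coefficients, as in [7]. The difficulty is that on a general space, some pairs of points may see all the slopes aligned. This would make the Lipschitz constant as large as $\sqrt\Lambda$.

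We avoid this by taking coefficients in a space of small dimension. Two independent sums are then nearly orthogonal on a net, and their sum can be extended from the net by Kirszbraun's theorem. This combination comes from [18] and is used locally in [19]. We merge sums in the pattern of a binary counter [20], so that each term undergoes only $\log_2\Lambda$ extensions.

**Lemma 4.** *There is an integer $k\lesssim\log^3\Lambda$ with the following property. Let the $\theta_z$ be independent and uniform on the unit sphere of $\mathbb R^k$. There is a map $F:Y'\to\mathbb R^k$, depending on these vectors, which always satisfies $F(o)=0$ and $\operatorname{Lip}(F)\lesssim\sqrt{\log\Lambda}$. For every level $j$,*

$$F=F_{<j}+\sum_{z\in\mathcal Z_j}\theta_z\varphi_z+E_j,\tag{5}$$

*where $F_{<j}$ depends only on the vectors of earlier levels, and*

$$\big(\mathbb E|E_j(x)|^2\big)^{1/2}\lesssim\Lambda^{-1/2}\sum_{z\in\mathcal Z_j}\varphi_z(x)+\sigma_j\log\Lambda.$$

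*Proof.* Put $\eta=1/\log_2\Lambda$ and $k=\lceil44\eta^{-2}\ln\Lambda\rceil$.

The *chain* of a point lists the folders containing it, in order of level. For an initial segment $v=(z_1,\dots,z_i)$ of a chain, let $Y_v$ be the set of points whose chains begin with $v$. If $z_i$ has level $j$, use (b) to fix a set $N_v\subset Y_v$ of at most $\Lambda^{10}$ points that is within $\sigma_j$ of every point of $Y_v$.

**Merging.** Whenever $2^s$ divides $i$, put $I=\{i-2^s+1,\dots,i\}$ and $P_I(x)=(\varphi_{z_l}(x))_{l\in I}$. We construct a map $F_I:Y_v\to\mathbb R^k$, suppressing $v$ from the notation, such that

$$|F_I(x)-F_I(y)|\le(1+\eta)^s|P_I(x)-P_I(y)|.\tag{6}$$

It will depend only on the vectors $\theta_{z_l}$ with $l\in I$, and rotating all these vectors will rotate $F_I$. Note that $(1+\eta)^s\le e$.

For $s=0$, take $F_I=\theta_{z_i}\varphi_{z_i}$. For $s>0$, let $I',I''$ be the halves of $I$, and put $H=F_{I'}+F_{I''}$ on $Y_v$.

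If $H$ satisfies (6) on $N_v$, Kirszbraun's theorem extends $H|_{N_v}$ to a map satisfying (6) on $Y_v$. These extensions form a closed convex subset of $(\mathbb R^k)^{Y_v}$. Let $F_I$ be its unique element of least Euclidean norm. Otherwise set $F_I=0$, and say that the merge *fails*. Both rules commute with rotations.

Fix $x,y\in N_v$. The increments $u'$ and $u''$ of $F_{I'}$ and $F_{I''}$ between these points are independent and rotation invariant. Except with probability $e^{-k\eta^2/2}\le\Lambda^{-22}$, we have $\langle u',u''\rangle\le\eta|u'||u''|$. In that case

$$|u'+u''|^2\le(1+\eta)(|u'|^2+|u''|^2)\le(1+\eta)^{2s}|P_I(x)-P_I(y)|^2.$$

There are at most $\Lambda^{20}$ pairs per merge, and fewer than $\Lambda$ merges per chain. A given chain therefore meets a failure with probability at most $1/\Lambda$.

In a successful merge, $F_I=H$ on $N_v$. Both maps are $O(1)$-Lipschitz for $d$, by (6) and (a). Hence

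$$|F_I-F_{I'}-F_{I''}|\lesssim\sigma_j\quad\text{on }Y_v.\tag{7}$$

**Stopping.** Split $\{1,\dots,i\}$ into dyadic intervals according to the binary expansion of $i$. Let $U_i$ be the sum of the corresponding maps $F_I$, and let $U_0=0$. There are at most $1+\log_2\Lambda$ terms. By (6), (a) and Cauchy–Schwarz,

$$\operatorname{Lip}(U_i|_{Y_v})\lesssim\sqrt{\log\Lambda}.\tag{8}$$

We pass from $U_{i-1}$ to $U_i$ by adding $\theta_{z_i}\varphi_{z_i}$ and performing the merges that end at $i$. If these succeed, (7) gives

$$|U_i-U_{i-1}-\theta_{z_i}\varphi_{z_i}|\lesssim\sigma_j\log\Lambda.\tag{9}$$

Define $F(x)$ by summing the increments $U_i(x)-U_{i-1}(x)$ along the chain of $x$, stopping before the first index at which a merge fails. The chain of $o$ is empty, so $F(o)=0$.

By (9) and (c), the increments at levels after $j$ have total size $O(\sigma_j\log\Lambda)$. Let $F_{<j}$ be the sum of the increments at levels before $j$. Then (5) holds with

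$$|E_j(x)|\le\mathbf 1(\text{a merge on the chain of }x\text{ fails})\sum_{z\in\mathcal Z_j}\varphi_z(x)+O(\sigma_j\log\Lambda).$$

This proves the error estimate.

**The Lipschitz bound.** Fix $x,y\in Y'$. On the longest common initial segment of their chains, they meet the same failures. By (8), the contributions of this segment differ by $O(\sqrt{\log\Lambda})\,d(x,y)$.

If the chains differ, let $j$ be the first level on which they do. One of the points then lies in a level $j$ folder that excludes the other, so $d(x,y)\ge\Lambda\sigma_j$. Each function $\varphi_z$ on this level vanishes at one of the two points. By (a), it is at most $\sqrt2\,d(x,y)$ at the other. Thus all remaining increments of both points have total size

$$O(d(x,y)+\sigma_j\log\Lambda)=O(d(x,y)).\qquad\square$$

## 4.3 Comparison with the Minimax Error

*Proof of Theorem 1.* Work in $L^2(Y',\mu)$. Let $\Pi_j$ be the orthogonal projection onto the span of the functions $\varphi_z$ on levels before $j$. For $z\in\mathcal Z_j$, set

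$$\psi_z=(\varphi_z-\Pi_j\varphi_z)/b_j.$$

Functions $\psi_z$ on different levels are orthogonal. On one level, the $\varphi_z/b_j$ are orthogonal with norms at most one. Therefore

$$\Big\|\sum_zc_z\psi_z\Big\|_2^2\le\sum_zc_z^2.\tag{10}$$

Also $\sum_{z\in\mathcal Z_j}\|\Pi_j\varphi_z\|_2^2\le b_j^2\operatorname{rank}\Pi_j$. So (d) gives

$$\sum_{z\in\mathcal Z_j}\langle\varphi_z,\psi_z\rangle\ge\frac{b_jD_j}{512},\qquad\sum_{z\in\mathcal Z_j}\|\psi_z\|_2^2\le D_j.\tag{11}$$

Let the $\gamma_z$ be independent standard Gaussian vectors in $\mathbb R^k$. Apply Lemma 4 with $\theta_z=\gamma_z/|\gamma_z|$, and consider

$$V=\mathbb E\int_{Y'}\Big\langle F,\sum_z\gamma_z\psi_z\Big\rangle\,d\mu.$$

By (10), each of the $k$ coordinates of $\sum\gamma_z\psi_z$ is a Gaussian vector in $L^2(\mu)$ with covariance at most the identity. Each coordinate of $F$ vanishes at $o$ and is $O(\sqrt{\log\Lambda})$-Lipschitz. Gaussian comparison gives

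$$V\lesssim k\sqrt{\log\Lambda}\;G(\mu).$$

For a lower bound, insert (5) in the terms of $V$ belonging to level $j$. The map $F_{<j}$ contributes zero, by independence. Since $\mathbb E|\gamma_z|\ge\sqrt k/2$, the middle term contributes at least $\sqrt k\,b_jD_j/1024$, by (11). By Cauchy–Schwarz, (11) and (d), the contribution of $E_j$ is at most a constant times

$$\sqrt{kD_j}\,\Big(\Lambda^{-1/2}b_j\sqrt{D_j}+\sigma_j\log\Lambda\Big)\lesssim\Lambda^{-1/2}\sqrt k\,b_jD_j$$

in absolute value. For large $\Lambda_0$, summing over $j$ and using (e) gives $V\gtrsim\sqrt k/\log^2\Lambda$. The theorem follows because $k\lesssim\log^3\Lambda$. □

To apply Theorem 1, note that an $r$-separated set $Z$ with at least two points satisfies

$$S(Z)\ge r\sqrt{\#Z}/3.\tag{12}$$

Indeed, take the uniform measure, send one point to zero, and send the others to orthogonal vectors of length $r/\sqrt2$.

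Now choose $Y,o,\mu,\Phi$ with $\#Y\le2n$ and trace $S\ge\sqrt nR_2/2$. By (12), every $r$-separated subset of $Y$ with at least two points has at most $(6S/r)^2$ points. Theorem 1 therefore applies with $\Lambda=\max(\Lambda_0,2+\log_2n)$. Together with Lemma 2, this proves:

**Theorem 2.** *For every compact metric space and every $n\ge16$, we have $R_2\lesssim(\log\log n)^4R_1$.*

# 5 Third Rate: Commute Costs of Random Walks

Define

$$R_3=\inf_{Y\subset\Omega\text{ finite}}\left\{\operatorname{rad}(Y)+\frac{C(Y)}{\sqrt n}\right\}.$$

Our main result is the following.

**Theorem 3.** *For every compact metric space and every $n\ge16$,*

$$R_1\le\sup_\mu\mathbb E\|\mu_n-\mu\|\le2R_3\le10R_2\lesssim(\log\log n)^4R_1.$$

We relate $R_3$ to $R_2$ by convex duality. A closely related program, minimizing total resistance under a budget on conductances, is studied in [21].

**Lemma 5.** *For every finite $Y$, we have $C(Y)\le2S(Y)$.*

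*Proof.* Assume $\#Y\ge2$ and fix $o\in Y$. If $\operatorname{cost}(w)\le1$, then $\max_y\operatorname{Res}_w(o,y)\ge C(Y)^2/4$. The vectors that dominate $(\operatorname{Res}_w(o,y))_y$ for some such $w$ form a convex set. Separate it from the set of vectors with all coordinates below $C(Y)^2/4$. This gives a probability measure $\mu$ on $Y$ for which, by homogeneity,

$$\operatorname{cost}(w)\sum_y\mu(y)\operatorname{Res}_w(o,y)\ge C(Y)^2/4\quad\text{for every }w.\tag{13}$$

Consider flows $J$ with values in $\mathbb R^Y$ whose $y$th coordinate carries mass $\sqrt{\mu(y)}$ from $y$ to $o$. Duality for the quotient norm gives

$$s:=\min_J\sum_ed_e|J_e|=\max_\Phi\sum_y\sqrt{\mu(y)}\,\Phi(y)_y,$$

where $\Phi:Y\to\mathbb R^Y$ is 1-Lipschitz and $\Phi(o)=0$. The last sum is the trace of the matrix with rows $\sqrt{\mu(y)}\Phi(y)$. It is at most the sum of the singular values, so $s\le S(Y)$.

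Take a minimizing $J$ and put $w_e=(|J_e|+\tau)/d_e$ with $\tau>0$. Then $\operatorname{cost}(w)\to s$ as $\tau\to0$, while

$$\sum_y\mu(y)\operatorname{Res}_w(o,y)\le\sum_e|J_e|^2/w_e\le s.$$

Now (13) gives $C(Y)\le2s$. □

*Proof of Theorem 3.* The first inequality holds because $\mu_n$ is an estimator. The second is proved by the construction in Section 7. The last is Theorem 2.

For the third, let $Y$ be a maximal $3R_2$-separated set. By (12), a subset of $2n$ of its points would give $R_2\ge\sqrt2R_2$. This is impossible, since $0<R_2<\infty$. Hence $\#Y<2n$, and Lemma 5 gives $C(Y)\le2\sqrt nR_2$. Since $\operatorname{rad}(Y)\le3R_2$, we obtain $R_3\le5R_2$. □

# 6 Fourth Rate: Masses of Balls and Sums over Folders

In this section we fix $0<\alpha<1$ and a probability measure $\mu$, and rescale so that $\operatorname{diam}\Omega\le1$. Write $\|\cdot\|_\alpha$ for the transport norm with cost $d^\alpha$. Constants may depend on $\alpha$, but on nothing else. Put

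$$r_l=8^{-l},\qquad m_l(x)=\mu(B(x,r_l)),\qquad\omega(t)=\min(1,(nt)^{-1/2}),$$

and define

$$A_l=\int_{\{m_l\le1/2\}}\omega(m_l)\,d\mu,\qquad R_4=\sum_{l\ge1}r_l^\alpha A_l.$$

Given nested partitions $\mathcal P_l$, we use the following analogue of the metric $D_3$ of [1]:

$$D(\nu)=\sum_{l\ge1}r_l^\alpha\sum_{I\in\mathcal P_l}|\nu(I)|.$$

Such sums are a standard source of upper bounds [4, 5, 22]. We show that one tree makes the bound sharp for every sample size.

**Theorem 4.** *There is a partition tree, depending only on $d$ and $\mu$, whose level $l$ folders have diameter at most $14r_l$ and for which, for all $n$,*

$$\mathbb E\|\mu_n-\mu\|_\alpha\asymp\mathbb ED(\mu_n-\mu)\asymp R_4.$$

Write $W=\mathbb E\|\mu_n-\mu\|_\alpha$ and $\Theta(t)=t\omega(t)$. Let $Q_l$ be the supremum of $\sum_z\Theta(m_l(z))$ over finite families of points whose balls $B(z,2r_l)$ are disjoint and each have mass at most $1/2$. Put $Q=\sum_{l\ge1}r_l^\alpha Q_l$.

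**Lemma 6.** *We have $Q\lesssim R_4\lesssim W$.*

*Proof.* **First, $Q\lesssim W$.** Take an admissible family on each of finitely many levels. For a center $z$ on level $l$, let $u_z=\min(1,(2-d(\cdot,z)/r_l)_+)$. Its variance under $\mu$ is at least $m_l(z)/2$, so Lemma 1 gives

$$\mathbb E\Big|\int u_z\,d(\mu_n-\mu)\Big|\gtrsim\Theta(m_l(z)).$$

For any signs, the function $f=\sum_lr_l^\alpha\sum_z\pm u_z$ satisfies

$$|f(x)-f(y)|\le2\sum_lr_l^\alpha\min(1,d(x,y)/r_l)\lesssim d(x,y)^\alpha.$$

Choosing the signs of the integrals proves the claim.

**Second, $R_4\lesssim Q+W$.** Let $c_l(x)=r_l^\alpha\omega(m_l(x))\mathbf 1(m_l(x)\le1/2)$. If $\omega(m_{l+1}(x))>16\omega(m_l(x))$, then $c_l(x)\le c_{l+1}(x)/2$. Such terms account for at most half of $\sum_lc_l(x)$. Every other nonzero term satisfies

$$m_l(x)\le256/n\qquad\text{or}\qquad m_l(x)\le256\,m_{l+1}(x).$$

In the first case, the sample misses $B(x,r_l)$ with probability bounded below. Summing a geometric series, these terms total at most a constant times $\mathbb E\,d(x,\operatorname{supp}\mu_n)^\alpha$. The integral of this quantity against $\mu$ is at most $W$.

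For the second case, fix $l$, and take a maximal $5r_{l+1}$-separated subset of the points concerned. It is admissible for $Q_{l+1}$. For each center $z$, the ball $B(z,5r_{l+1})$ has mass at most $256\,m_{l+1}(z)$, and $m_l\ge m_{l+1}(z)$ throughout that ball. These points therefore contribute at most $256\,Q_{l+1}$ to $A_l$.

**Third, $Q\lesssim R_4$.** Let $z$ belong to a family admissible for $Q_l$, with $m_l(z)>0$. Write $M(t)=\mu(B(z,t))$. Choose $t\in[r_l,2r_l)$ at which $(2r_l-t)\Theta(M(t))$ is at least half its supremum, and put $s=2r_l-t$. Then

$$\Theta(m_l(z))\le(2s/r_l)\Theta(M(t)),\qquad\Theta(M(t+s/2))\le4\Theta(M(t)).$$

The second inequality implies $M(t+s/2)\le16M(t)$.

Choose $i>l$ with $r_i\le s/2<8r_i$. On $B(z,t)$ we have $m_i\le\min(1/2,16M(t))$. Consequently

$$\Theta(m_l(z))\lesssim\frac{r_i}{r_l}\int_{B(z,2r_l)\cap\{m_i\le1/2\}}\omega(m_i)\,d\mu.$$

By disjointness, $Q_l\lesssim\sum_{i>l}(r_i/r_l)A_i$. Multiply by $r_l^\alpha$ and sum, using $\alpha<1$. □

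*Proof of Theorem 4.* We choose centers greedily, as in the theory of majorizing measures [8]. On level $l\ge0$, repeatedly choose a point maximizing $m_l$ among those at distance at least $5r_l$ from all earlier centers on that level. The maxima exist by upper semicontinuity, and the process ends by compactness. Level $0$ has one center.

The parent of a level $l+1$ center is the first level $l$ center at distance less than $6r_l$ from it. Let $K_z$ be the compact set of limits of infinite branches through $z$. If $z$ has level $l$, then $K_z\subset B(z,7r_l)$. Each $K_z$ is the union of the sets of its children, and by König's lemma the set of the root is $\Omega$. Proceeding from the root, assign each point to the first child whose set contains it. This gives nested Borel folders $I_z\subset K_z$.

We claim that

$$m_l(x)\le m_l(z)\quad\text{for }x\in I_z\in\mathcal P_l.\tag{14}$$

Let $z^*$ be the first level $l$ center with $d(x,z^*)<5r_l$. The level $l+1$ center assigned to $x$ is within $r_l$ of $x$, so its parent $z$ comes no later than $z^*$. Hence $x$ was still available when $z$ was chosen, which proves (14).

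Telescoping a Hölder function along branches gives $\|\nu\|_\alpha\lesssim D(\nu)$. Now take $\nu=\mu_n-\mu$. On each level, the term $|\nu(I_z)|$ of the first center is at most the sum of the other terms. Every other center has $m_l(z)\le1/2$. Since $\Theta$ increases and $\omega$ decreases, (14) gives

$$\tfrac12\mathbb E|\nu(I_z)|\le\Theta(\mu(I_z))\le\Theta(m_l(z))+\int_{I_z}\omega(m_l)\,d\mu.$$

Over these other centers, the integrals sum to at most $A_l$. At most one of the disjoint balls $B(z,2r_l)$ has mass above $1/2$, and the omitted first center has the largest value of $\Theta(m_l(z))$. So the terms $\Theta(m_l(z))$ sum to at most $Q_l$. By Lemma 6,

$$W\lesssim\mathbb ED(\mu_n-\mu)\lesssim Q+R_4\lesssim R_4\lesssim W.\qquad\square$$

# 7 A Transport Attaining the Commute Bound

We return to the cost $d$ and prove the second inequality of Theorem 3. Fix a finite $Y\subset\Omega$, a network $w$ on it, and $o\in Y$. Let $\pi:\Omega\to Y$ be a Borel nearest point map, and let $J^y$ be the unit current from $y$ to $o$.

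Move $\mu_n$ and $\mu$ to $Y$ by $\pi$, at total cost at most $2\operatorname{rad}(Y)$. Between their images, use the flow

$$J=\int J^{\pi(x)}\,d(\mu_n-\mu)(x).$$

This is a centered average of $n$ independent vectors, so

$$\mathbb E\sum_eJ_e^2/w_e\le\frac1n\max_y\operatorname{Res}_w(o,y).$$

By Cauchy–Schwarz, its expected cost satisfies

$$\mathbb E\sum_ed_e|J_e|\le\Big(\frac{\operatorname{cost}(w)}n\max_y\operatorname{Res}_w(o,y)\Big)^{1/2}.$$

Optimizing over $w$ and $Y$ gives $\mathbb E\|\mu_n-\mu\|\le2R_3$ for every $\mu$. This completes the proof of Theorem 3.

The flow $J$ is an average over trees. Choose a spanning tree of $Y$ with probability proportional to the product of its conductances. By Kirchhoff's theorem [11, Chapter 4], $J^y$ is the expectation of the unit flow along the tree path from $y$ to $o$. Thus $J$ is the expectation of the tree transport, which sends the excess mass of each subtree to its parent.

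In [1, Theorem 7], the costs of the tree transports are averaged. Averaging the flows first allows opposite movements to cancel. By Theorem 3, on every compact space some distribution of trees, depending only on the space and $n$, then has worst-case expected cost within $O((\log\log n)^4)$ of the minimax error.

# 8 Examples

Let $K=\{0,1\}^{\mathbb N}$, with distance $2^{-l}$ between sequences that first differ in digit $l$. Give products the maximum metric. The spaces $[0,1]^2$, $[0,1]\times K$ and $K\times K$ all have covering numbers of order $r^{-2}$.

For the square, the worst-case empirical error is of order $\sqrt{\log n/n}$ [7, 10]. For $K\times K$ it is of order $\log n/\sqrt n$. The upper bound is the usual tree sum. The lower bound is Theorem 4 for the uniform measure, with the metric $d^2$ and $\alpha=1/2$. For the mixed space $[0,1]\times K$, we show that

$$\frac{(\log n)^{3/4}}{(\log\log n)^4\sqrt n}\lesssim R_1\lesssim\frac{(\log n)^{3/4}}{\sqrt n}.$$

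We may assume $n$ is large. Put $L=\lfloor\log_4n\rfloor$. Let $Y$ be the grid of $4^L$ points with $L$ binary digits in each factor, carrying the uniform measure.

For the upper bound, give conductance $1$ to neighbors in the interval direction, and $4^{l-L}/L$ to pairs differing only in digit $l$ of $K$. Let all other conductances tend to zero. The cost is $O(1)$. The eigenfunctions of $\mathcal E_w$ are products of cosines and Walsh functions, and are uniformly bounded. Frequency $m$ and last Walsh digit $l$ give an eigenvalue at least of order $m^2+4^l/L$. Expanding the resistance in eigenfunctions gives

$$C(Y)^2\lesssim1+\sum_{l=1}^L2^l\sum_{m\ge0}\frac1{m^2+4^l/L}\lesssim L^{3/2}.$$

For the lower bound, take $L/2<l\le L$ and $M_l=\lfloor2^l/\sqrt L\rfloor$. Use as coordinates the real and imaginary parts of

$$2^{-l}M_l^{-1/2}e^{2\pi imt}h(y),\qquad1\le m\le M_l,$$

where $h$ runs over the $2^{l-1}$ Haar functions on $K$ with values $0,\pm1$ that change sign with digit $l$. Each level has squared slope $O(1/L)$ in $t$ and amplitude $2^{-l}$, so the whole map is $O(1)$-Lipschitz. The coordinates are orthogonal, and their $L^2$ norms sum to order $L\cdot L^{-1/4}$. Subtracting the value at a base point changes the trace by $O(1)$. Hence $S(Y)\gtrsim L^{3/4}$, and Theorem 3 applies.

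# 9 Further Consequences

## 9.1 A Lower Bound Using All Scales

Let $\Delta=\operatorname{diam}\Omega$. Let $N(r)$ be the smaller of $n$ and the largest size of an $r$-separated set. The classical packing and chaining bounds [3, 5, 6] take the form

$$\sup_{r\le\Delta}r\sqrt{N(r)}\lesssim\sqrt n\,R_1\lesssim\int_0^\Delta\sqrt{N(r)}\,dr.$$

Up to powers of $\log\log n$, the supremum over scales can be replaced by a square sum.

**Theorem 5.** *For every compact metric space and every $n\ge16$,*

$$\sqrt n\,R_1\gtrsim(\log\log n)^{-5}\Big(\int_0^\Delta rN(r)\,dr\Big)^{1/2}.$$

*Proof.* The integral is at most a constant times $\sum r^2N(r)$, summed over the $L\le1+\log_2n$ scales $r=2^{-i}\Delta\ge\Delta/n$. Fix a finite $Y\subset\Omega$. The scales $r\le4\operatorname{rad}(Y)$ contribute $O(n\operatorname{rad}(Y)^2)$. At every other scale, $Y$ contains an $r/2$-separated set $Z_r$ of $N(r)\ge2$ points.

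Suppose there are such scales, and let $w$ be a network on $Y$ of cost $1$. Let $\mu$ be the equal mixture of two probability measures: $x\mapsto\frac12\sum_yw_{xy}d(x,y)^2$, and the average of the uniform measures on the sets $Z_r$.

The balls $B(z,r/5)$ with $z\in Z_r$ are disjoint. More than half have mass at most $2/N(r)$, and every center has mass at least $1/(2LN(r))$. Put $\kappa=\lceil\log_2(4L)\rceil+1$. Inside each of these light balls there are two concentric balls whose radii differ by $r/(5\kappa)$ and whose masses differ by a factor of at most $2$.

Let $f$ equal $1$ on the smaller ball and decrease linearly with the radius to $0$ at the larger. By the choice of $\mu$,

$$\mathcal E_w(f)\lesssim(\kappa/r)^2\int f^2\,d\mu.$$

These functions have disjoint supports, so the same estimate holds on their span, with twice the constant. Thus $\mathcal E_w$ has at least $N(r)/3$ nonzero eigenvalues $\lambda_i\lesssim(\kappa/r)^2$ in $L^2(\mu)$. Summing a geometric series for each eigenvalue gives

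$$\kappa^{-2}\sum_{r>4\operatorname{rad}(Y)}r^2N(r)\lesssim\sum_i\lambda_i^{-1}=\frac12\iint\operatorname{Res}_w\,d\mu\,d\mu\le\max_{x,y}\operatorname{Res}_w(x,y).$$

Taking infima over $w$ and $Y$ yields $\int_0^\Delta rN(r)\,dr\lesssim\kappa^2nR_3^2$. Since $\kappa\lesssim\log\log n$, Theorem 3 finishes the proof. □

By Cauchy–Schwarz over the scales, the chaining bound therefore never exceeds the minimax error by more than $O(\sqrt{\log n}\,(\log\log n)^5)$. Up to the last factor, the square is the worst case.

## 9.2 Remaining Questions

We do not know whether the factor $(\log\log n)^4$ in Theorem 3 can be replaced by a constant. Also, for the cost $d$, that theorem concerns the worst measure on the space. Theorem 1 applies to an individual measure, but its loss grows when the trace is small compared with the packing numbers of the support. We have not proved an analogue of Theorem 4 for arbitrary individual measures at $\alpha=1$.
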